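\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tos}{\tilde o}
\newcommand{\opp}{{\sim}\tilde o}

\begin{document}
\title[Period two dynamics in the Full Strategy Minority Game]{A short proof of strict period two dynamics in the Full Strategy Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Full Strategy Minority Game ($FSMG$) is the Minority Game ($MG$) played by exactly one agent for each unordered pair of strategies. Acosta, Caridi, Guala and Marenco proved that, starting from zero scores, it obeys a strict period two dynamics: each even appearance of a state reverses the outcome of the preceding one. Their proof evaluates double sums over the distribution of scores. We give a proof that involves no counting. If the points earned at the present state are disregarded, the two sides are symmetric. At an even appearance, restoring these points sends all the previously undecided agents to the side that won last time, which thus becomes the majority. A single count of binary strings then recovers the exact numbers of decided and undecided agents. The proof of the period two dynamics also covers full games with any number $s\ge2$ of strategies per agent, and initial biases that are constant on each of several copies of the strategy space. As an application, we bound the probability that an unbiased $MG$ with two random strategies per agent ever breaks this dynamics. The bound is useful when the number of agents is large compared with the square of the number of states.
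\end{abstract}

\maketitle

\section{Introduction}

The Minority Game ($MG$) of Challet and Zhang \cite{CZ} describes a population whose members gain by doing what most of the others do not. At each step $N$ agents choose between the sides $0$ and $1$. The side chosen by fewer agents wins, and is called the \emph{outcome}. Before choosing, all agents see a \emph{state} $\mu\in\{0,1\}^m$, where $m\ge1$. In the original game $\mu$ lists the last $m$ outcomes, but other \emph{updating rules} are also used \cite{Cav}. A \emph{strategy} is a function $a$ that assigns a predicted side $a(\mu)$ to each state, so there are $\HH=2^m$ states and $\LL=2^{\HH}$ strategies. Every strategy that predicts the outcome of a step earns one virtual point, whether or not it was used, and its \emph{score} is its total number of points. Except in Subsection \ref{bias}, scores start at zero and each agent holds $s=2$ strategies.

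Each agent follows one of her highest scoring strategies. She is \emph{decided} for a side if all her highest scoring strategies predict that side at the present state, and \emph{undecided} otherwise. We allow undecided agents to choose in any way. If the two sides receive equally many agents, one of them is declared the outcome, again in any way. The side opposite to $\tos$ is written $\opp$.

When $N$ is large compared with $\HH$, simulations show a \emph{Period Two Dynamics} (PTD) \cite{MLRS}: the second, fourth, \dots\ appearance of a state tends to reverse the outcome of the first, third, \dots\ appearance of that state. The dynamics is \emph{strict} (SPTD) if the reversal takes place at every even appearance of every state.

Several approximate explanations of the PTD have been given. Manuca, Li, Riolo and Savit \cite[Section IV A]{MLRS} pointed to agents whose strategies differ only at the present state, and who therefore move together at its even appearances. Jefferies, Hart and Johnson \cite[Section 4]{JHJ} followed the accumulated outcomes at each state, and obtained the alternation from an approximation of the attendance. Wawrzyniak and Wi\'slicki \cite{WW} counted strategies by score in order to bound the scores in very large populations. Caridi and Ceva \cite{CC} introduced the game in which each unordered pair of strategies, equal or not, is held by exactly one agent. This \emph{Full Strategy Minority Game} ($FSMG$) has $\NN=\binom{\LL}{2}+\LL$ agents.

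Acosta, Caridi, Guala and Marenco \cite{ACGM} proved that the $FSMG$ obeys the SPTD, and found its exact numbers of decided and undecided agents. They first assume the SPTD in order to count the strategies with each score and each prediction. They then write the numbers of decided agents as double sums of products of binomial coefficients, evaluate the difference, and find a positive margin. Finally they remove the assumption by induction. The same authors later studied the PTD when each agent breaks ties with a favorite strategy \cite{ACGM2}; we know that paper only through its abstract.

In this paper we give a short proof of the result of \cite{ACGM} in full: \emph{for every $m\ge1$, every updating rule and every way of breaking ties, the $FSMG$ obeys the SPTD, and its numbers of decided and undecided agents are given by \eqref{odd}, \eqref{even} and \eqref{margin} below.} The proof is Section \ref{main}, and uses no earlier result. The special agents of \cite{MLRS} play a part in it, and so does the tally of outcomes at each state from \cite{JHJ}. What we add is a comparison with a symmetric auxiliary poll, which controls all the other agents at once. It gives the SPTD with no knowledge of the distribution of scores, and reduces the exact formulas to one binomial coefficient. Section \ref{further} recovers the sampling and biased formulas of \cite{ACGM}, extends the SPTD to full games with $s\ge2$, and gives a bound for the ordinary $MG$. Equation numbers of \cite{ACGM} refer to its arXiv version.

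\section{The Full Strategy Minority Game}\label{main}

\subsection{Symmetry of the reduced poll}\label{sym}

Fix a step of the game, and let $\mu$ be the present state. The \emph{reduced score} $r(a)$ of a strategy $a$ is the number of points it has earned at states other than $\mu$. The \emph{true poll} classifies the agents as decided for $0$, decided for $1$ or undecided according to their actual scores. The \emph{reduced poll} does the same according to the reduced scores.

Let $a^*$ be the strategy obtained from $a$ by reversing its prediction at $\mu$ and nowhere else. Then $r(a^*)=r(a)$. So the involution $\{a,b\}\mapsto\{a^*,b^*\}$ of the set of agents exchanges, in the reduced poll, those decided for $0$ with those decided for $1$. Let $D$ be the common size of these two classes, and $U$ the number of undecided agents in the reduced poll. Any agent $\{a,a^*\}$ is among the latter, hence
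\begin{equation}\label{reduced}
2D+U=\NN,\qquad U>0.
\end{equation}

\subsection{Dynamics of the FSMG}\label{dyn}

Call a state \emph{balanced} if the two sides have won equally often at its past appearances, and \emph{led by $\tos$} if $\tos$ has won there exactly once more than $\opp$. Write $\NN_{d_{\tos}}$, $\NN_{d_{\opp}}$ and $\NN_u$ for the numbers of agents decided for $\tos$, decided for $\opp$ and undecided in the true poll.

If $\mu$ is balanced, all strategies have earned the same number of points at $\mu$, and the true poll is the reduced poll.

If $\mu$ is led by $\tos$, then up to a common constant the true scores are the reduced scores, with one extra point for the strategies that predict $\tos$. Take an agent who, in the reduced poll, is undecided or decided for $\tos$. Among her strategies of highest reduced score there is one that predicts $\tos$. The extra point puts it strictly above any of her strategies that predict $\opp$, so she is decided for $\tos$ in the true poll. By \eqref{reduced},
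\begin{equation}\label{majority}
\NN_{d_{\tos}}\ \ge\ D+U\ >\ \NN/2 .
\end{equation}
Whatever the other agents do, the outcome is $\opp$.

Now follow one state through the game. It starts balanced, and its status changes only when it appears. If it is balanced and appears with outcome $\tos$, it becomes led by $\tos$. By \eqref{majority} its next appearance has outcome $\opp$, which makes it balanced again. By induction, \emph{the $FSMG$ obeys the SPTD}. Moreover, a state is balanced after an even number of appearances, and is led by its latest outcome after an odd number.

\subsection{Decided and undecided agents}\label{count}

Let $n_o$ be the number of states that have appeared an odd number of times before the present step, and let $j$ be the number of these that differ from $\mu$. Thus $j=n_o$ at an odd appearance of $\mu$, and $j=n_o-1$ at an even one. At each of these $j$ states, say that a strategy has a \emph{hit} if it predicts the leading side and a \emph{miss} otherwise. The remaining states other than $\mu$ are balanced, so $r(a)$ is the number of hits of $a$ plus a common constant.

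Fix a side $\tos$. An agent whose strategies agree at $\mu$ is decided for the same side in both polls. The other agents are the $\LL^2/4$ pairs $(a,b)$ with $a(\mu)=\tos$ and $b(\mu)=\opp$. For such a pair put $k=r(a)-r(b)$. Then
\[
j+k=(\text{hits of }a)+(\text{misses of }b).
\]
The right side is a sum of $2j$ binary digits, and each of the $4^j$ strings of digits comes from equally many pairs. The number of pairs with a given $k$ is therefore
\begin{equation}\label{T}
T(k)=\frac{\LL^2}{4^{j+1}}\binom{2j}{j+k},
\end{equation}
where binomial coefficients out of range are zero. In particular $U=T(0)$.

At an \emph{odd appearance} the two polls coincide and $j=n_o$, so
\begin{equation}\label{odd}
\NN_{d_{\tos}}-\NN_{d_{\opp}}=0,\qquad
\NN_u=\frac{\LL^2}{4^{n_o+1}}\binom{2n_o}{n_o}.
\end{equation}

At an \emph{even appearance}, take $\tos$ to be the previous outcome at $\mu$. The true scores of $a$ and $b$ differ by $k+1$, so the pairs are classified as follows.
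\[
\begin{array}{l|cccc}
 & k\le-2 & k=-1 & k=0 & k\ge1\\ \hline
\text{reduced poll} & \opp & \opp & \text{undecided} & \tos\\
\text{true poll} & \opp & \text{undecided} & \tos & \tos
\end{array}
\]
Hence
\begin{equation}\label{move}
\NN_{d_{\tos}}=D+T(0),\qquad \NN_{d_{\opp}}=D-T(-1),\qquad \NN_u=T(-1).
\end{equation}
With $j=n_o-1$, Pascal's rule gives
\begin{equation}\label{even}
\NN_{d_{\tos}}-\NN_{d_{\opp}}=\frac{\LL^2}{4^{n_o}}\binom{2n_o-1}{n_o},\qquad
\NN_u=\frac{\LL^2}{4^{n_o}}\binom{2n_o-2}{n_o},
\end{equation}
and the margin of $\tos$, should all undecided agents choose against it, is
\begin{equation}\label{margin}
\NN_{d_{\tos}}-\NN_{d_{\opp}}-\NN_u=U=\frac{\LL^2}{4^{n_o}}\binom{2n_o-2}{n_o-1}>0.
\end{equation}
Equations \eqref{odd}, \eqref{even} and \eqref{margin} are (9), (13) and (14) of \cite{ACGM}, and the proof is complete.

\section{Samples and variants of the FSMG}\label{further}

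\subsection{Choices of a random sample}

Fix a history of the $FSMG$ up to some step. Independently of it, draw $N$ of its agents uniformly with replacement, keeping their scores, and let the undecided ones toss independent fair coins. Each sampled agent chooses $\tos$ with probability $(1+\delta)/2$, where $\delta=(\NN_{d_{\tos}}-\NN_{d_{\opp}})/\NN$. The number $N_{\tos}$ of agents who do so is binomial, and therefore
\[
\big\langle (N_{\tos}-N/2)^2\big\rangle=\frac N4\big(1+(N-1)\delta^2\big).
\]
At odd appearances $\delta=0$ by \eqref{odd}. At even ones, \eqref{even} and $\NN=\LL(\LL+1)/2$ give
\[
\delta=\frac{1}{1+2^{-\HH}}\,\frac{1}{4^{n_o}}\binom{2n_o}{n_o}.
\]
These are the identities (24) and (25) of \cite{ACGM}. The estimates of $\sigma^2/N$ in that paper come from averaging them over $n_o$. For an actual $MG$ those estimates remain approximations, since its history depends on its agents.

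\subsection{Biased initial scores and more strategies}\label{bias}

Form a pool from $q\ge1$ copies of the set of all strategies, and give every strategy in copy $c$ the same real initial score $u_c$. Fix $s\ge2$, and take one agent for each multiset of $s$ members of the pool. For $s=2$ this includes the extended games of \cite[Section 3.3]{ACGM}, where a rational bias probability is obtained by repeating values of $u_c$.

Include the initial score in $r(a)$, and take $a^*$ in the same copy as $a$. Starring all the strategies of an agent is still an involution that preserves reduced scores and reverses predictions at $\mu$. The agent $\{a,\dots,a,a^*\}$ is undecided in the reduced poll. So \eqref{reduced} holds, with $\NN$ the new number of agents, and Subsection \ref{dyn} applies without change. \emph{All these games obey the SPTD.}

If $s=2$ and the $u_c$ are integers, Subsection \ref{count} applies as well. Sorting the pairs $(a,b)$ by the copies $c,c'$ that contain $a$ and $b$ replaces $T(k)$ by $\sum_{c,c'}T(k+u_{c'}-u_c)$. At an even appearance, \eqref{move} then gives
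\begin{align*}
\NN_{d_{\tos}}-\NN_{d_{\opp}}&=\frac{\LL^2}{4^{n_o}}\sum_{c,c'=1}^{q}\binom{2n_o-1}{n_o-1+u_{c'}-u_c},\\
\NN_u&=\frac{\LL^2}{4^{n_o}}\sum_{c,c'=1}^{q}\binom{2n_o-2}{n_o+u_c-u_{c'}}.
\end{align*}
The biased formulas displayed in \cite{ACGM} are the case $q=2$, $(u_1,u_2)=(0,u_o)$.

\subsection{Validity of the PTD in the MG}

Consider the ordinary $MG$, in which each of $N$ agents draws two strategies independently and uniformly, and all scores start at zero. A \emph{situation} consists of a present state $\mu$, a side $\tos$ that leads it, and a status (balanced, led by $0$ or led by $1$) for each other state. There are $2\HH\,3^{\HH-1}\le\HH\,3^{\HH}$ situations, and each determines all scores up to a common constant.

Fix a situation, and let $j<\HH$ be the number of led states other than $\mu$. By the count leading to \eqref{T}, a random agent is undecided in the reduced poll with probability
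\[
p=\frac{2T(0)}{\LL^2}=\frac{1}{2\cdot4^{j}}\binom{2j}{j}\ge\frac1{4\sqrt{\HH}}.
\]
The inequality is clear for $j=0$. For $j\ge1$ it holds because $\sqrt j\,4^{-j}\binom{2j}{j}$ equals $1/2$ at $j=1$ and increases, consecutive terms having ratio $(2j+1)/(2\sqrt{j(j+1)})>1$.

The distribution of an agent is invariant under starring. By the argument for \eqref{majority}, she is therefore decided for $\tos$ in the true poll with probability at least $(1+p)/2$. Hoeffding's inequality \cite{Hoe} states that a binomial variable $X$ with parameters $N,\theta$ satisfies $P(X\le N(\theta-\varepsilon))\le e^{-2N\varepsilon^2}$ for $\varepsilon>0$. So the probability that at most $N/2$ agents are decided for $\tos$ is at most $e^{-Np^2/2}\le e^{-N/(32\HH)}$.

Suppose that in every situation more than $N/2$ agents are decided for the leading side. By induction on time, every state is then always balanced or led, and every even appearance presents one of the situations and reverses the previous outcome. A union bound shows that, \emph{with probability at least}
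\begin{equation}\label{forever}
1-\HH\,3^{\HH}e^{-N/(32\HH)}
\end{equation}
\emph{over the draw of the strategies, the $MG$ obeys the PTD at all times, for every updating rule and every way of breaking ties.} This complements the approximation in \cite[Section 3.4]{ACGM}, which concerns a single poll. The bound \eqref{forever} is informative only when $N$ exceeds a constant times $\HH^2$, and we do not claim that this order is optimal.

\section{Conclusions}

The strict period two dynamics of the $FSMG$ follows from two facts. Without the points earned at the present state, the poll is symmetric and has undecided agents. With them, at an even appearance, the previous winning side keeps its decided agents and gains all the undecided ones. This also explains the exact margin \eqref{margin}: it is the number of agents who are undecided once the present state is left out of the scores.

\begin{thebibliography}{9}

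\bibitem{CZ} D. Challet and Y.-C. Zhang, \emph{Emergence of cooperation and organization in an evolutionary game}, Physica A 246 (1997), 407--418.

\bibitem{Cav} A. Cavagna, \emph{Irrelevance of memory in the minority game}, Phys. Rev. E 59 (1999), R3783.

\bibitem{MLRS} R. Manuca, Y. Li, R. Riolo and R. Savit, \emph{The structure of adaptive competition in minority games}, Physica A 282 (2000), 559--608; arXiv:adap-org/9811005.

\bibitem{JHJ} P. Jefferies, M. L. Hart and N. F. Johnson, \emph{Deterministic dynamics in the minority game}, arXiv:cond-mat/0103259.

\bibitem{WW} K. Wawrzyniak and W. Wi\'slicki, \emph{Phenomenology of minority games in efficient regime}, arXiv:0907.3231.

\bibitem{CC} I. Caridi and H. Ceva, \emph{Minority game: a mean-field-like approach}, arXiv:cond-mat/0206515.

\bibitem{ACGM} G. Acosta, I. Caridi, S. Guala and J. Marenco, \emph{The Full Strategy Minority Game}, Physica A 391 (2012), 217--230; arXiv:1101.5828.

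\bibitem{ACGM2} G. Acosta, I. Caridi, S. Guala and J. Marenco, \emph{The quasi-periodicity of the Minority Game revisited}, Physica A 392 (2013).

\bibitem{Hoe} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963), 13--30.

\end{thebibliography}

\end{document}
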